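\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Proof of the Rate Guarantees for Sampling-based\\
Minimization of the Nikaido-Isoda Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

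\begin{document}
\maketitle

\begin{abstract}
We consider the sampling-based inexact gradient scheme of Marrinan, Shanbhag,
and Yousefian for stochastic Nash games. Their main theorem states that it finds
an $\varepsilon$-stationary point of the regularized Nikaido-Isoda value
function in $\Oh(\varepsilon^{-2})$ iterations and $\Oh(\varepsilon^{-4})$
samples. We give a short, self-contained proof. One elementary perturbation
inequality is applied twice, to the best response and to the projection step.
This replaces Danskin's theorem, the Lipschitz analysis of the best response and
of the gradient, and the use of an inexact residual. The proof covers every
regularization parameter and a larger range of stepsizes. Two coefficients in
the original explicit bound need correction, as an example shows, and we obtain
the corrected bound with smaller constants.
\end{abstract}

\section{Introduction}
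In a stochastic Nash equilibrium problem, each of $N$ players minimizes an
expected cost that depends on the choices of the others. Given the rival
strategies $\x^{-\nu}$, player $\nu\in\{1,\dots,N\}$ solves
\[
 \min_{\x^\nu\in\X^\nu}\ \theta_\nu(\x^\nu,\x^{-\nu})
 \triangleq\E\bigl[\tilde\theta_\nu(\x^\nu,\x^{-\nu},\xi)\bigr].
\]
Let $\X\triangleq\prod_\nu\X^\nu\subseteq\mathbb{R}^n$ and fix $\alpha>0$. The
regularized Nikaido-Isoda ({\bf NI}) function~\cite{NI,HK} and its value
function are
\begin{equation}\label{eq:V}
 \Psi_\alpha(\x,\y)\triangleq\sum_{\nu=1}^N
 \bigl[\theta_\nu(\x)-\theta_\nu(\y^\nu,\x^{-\nu})\bigr]
 -\frac\alpha2\|\x-\y\|^2,
 \qquad V_\alpha(\x)\triangleq\max_{\y\in\X}\Psi_\alpha(\x,\y).
\end{equation}
When the player problems are convex, the equilibria are the zeros of
$V_\alpha$ in $\X$~\cite{HK}. Marrinan, Shanbhag, and Yousefian~\cite{MSY}
minimize $V_\alpha$ by projected gradient steps, using sampled gradients and
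approximate best responses. Their main theorem~\cite[Theorem~4.6]{MSY} bounds
the effort needed to reach an approximately stationary point. Our subject is the
proof of that theorem.

\subsection{Prior research}
Three lines of work bear on the argument.

\medskip\noindent(i) {\em Smoothness of value functions.}
Differentiability of $V_\alpha$ is shown in~\cite{HK}. The usual route to a
quadratic upper bound has four steps: show that the maximizer is Lipschitz,
apply Danskin's theorem, deduce that the gradient is Lipschitz, and integrate.
It is followed in~\cite[Section~2.2]{MSY}. Compact versions for general minimax
problems are given by Lin, Jin, and Jordan~\cite[Lemma~4.3]{LJJ} and by
Bo\c{t} and B\"ohm~\cite{BB}.

\medskip\noindent(ii) {\em Projected gradient schemes with errors.}
Ghadimi, Lan, and Zhang~\cite{GLZ} bound a residual formed from the sampled
gradient and then transfer the bound to the true residual. The analysis
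in~\cite{MSY} does the same for biased estimators. Closer to our treatment of
this step are Reddi et al.~\cite{RSPS} and Li and Li~\cite{LL}, who compare the
noisy update with the exact one. Measuring progress by the decrease of a
quadratic model is also a known device~\cite{KNS,FH}.

\medskip\noindent(iii) {\em Perturbation analysis.}
Playing quadratic growth against a Lipschitz perturbation is a classical way to
bound the displacement of a minimizer; see Bonnans and
Shapiro~\cite[Proposition~4.32]{BS}. Lemma~\ref{lem:pert} below is the version
of that argument for function values, and we claim no novelty for it.

\subsection{Motivation, contributions, and outline}
The shortest proof we know how to assemble from the literature joins a
smoothness analysis from (i) to a separate descent analysis from (ii). We
observe that both can be replaced by the one-line estimate in (iii). The best
response at the current point is nearly optimal at the next point. Likewise, the
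step computed from a perturbed gradient is nearly optimal for the exact model.
In each case only the loss in value matters, so there is no need to estimate how
far a minimizer moves.

\begin{tcolorbox}
{\bf Contributions.} We analyze the scheme of~\cite{MSY} under the same
assumptions on the game and the noise, using no result of that paper.
\begin{itemize}
\item[(I)] For constant stepsizes, we prove the $\Oh(\varepsilon^{-2})$
iteration and $\Oh(\varepsilon^{-4})$ sample bounds (Theorem~\ref{thm:main}).
The proof consists of two applications of Lemma~\ref{lem:pert}, a
bias-variance decomposition, and a telescoping sum. It holds for every
$\alpha>0$.
\item[(II)] The same telescoped inequality gives the $\Oh(\varepsilon^{-4})$
and $\Oh(\varepsilon^{-6})$ bounds for diminishing stepsizes, as well as almost
sure convergence. Neither monotonicity of the residual in the stepsize nor the
Robbins-Siegmund lemma is needed.
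\end{itemize}
\end{tcolorbox}

Section~\ref{sec:prelim} derives a quadratic bound on $V_\alpha$,
Section~\ref{sec:alg} describes the scheme and bounds its error, and
Section~\ref{sec:rate} proves the rates. The explicit inequality
in~\cite[Theorem~4.6(i)]{MSY} does not hold as printed, because two
coefficients differ from those in its derivation. In Section~\ref{sec:compare}
we show this by example and check that our theorem implies the corrected
statement on its whole range of parameters.

\medskip\noindent{\bf Notation.} Norms are Euclidean and $\Pi_\X$ is the
projection onto $\X$. The vector $\nabla\theta_\nu(\uu)$ is the full gradient of
$\theta_\nu$ at $\uu$, and $\nabla_{\x^\nu}\theta_\nu(\uu)$ is its $\nu$th
block. The map $P_\nu$ sets the $\nu$th block of a vector to zero.

\section{Background and Preliminaries}\label{sec:prelim}
\subsection{Assumptions and a perturbation inequality}

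\begin{assumption}[{\bf Player problems}]\label{ass:game}
For each $\nu$, (a) $\X^\nu$ is nonempty, compact, and convex;
(b) $\theta_\nu(\bullet,\x^{-\nu})$ is convex on $\X^\nu$ for every $\x\in\X$;
and (c) $\theta_\nu$ is continuously differentiable, with $\nabla\theta_\nu$
being $L_1^\nu$-Lipschitz on $\X$.
\end{assumption}

This assumption is in force throughout. Let $c_\nu\le L_1^\nu$ be the least
Lipschitz constant of $\nabla_{\x^\nu}\theta_\nu$ on $\X$, and set
\[
 S\triangleq\sum_{\nu=1}^N L_1^\nu,\qquad
 C\triangleq\Bigl(\sum_{\nu=1}^N c_\nu^2\Bigr)^{1/2}\le S,\qquad
 L\triangleq 2S+2C+\frac{C^2}{\alpha}.
\]

\begin{lemma}[{\bf Perturbation inequality}]\label{lem:pert}
Let $f$ and $h$ be differentiable, with $\|\nabla h-\nabla f\|\le b$ on $\X$.
If $f$ is $m$-strongly convex on $\X$ and $\z$ minimizes $f$ over $\X$, then
\[
 h(\z)\le h(\vv)+\frac{b^2}{2m}\qquad\text{for all }\vv\in\X.
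\]
\end{lemma}
\begin{proof}
Let $t=\|\vv-\z\|$. Strong convexity and optimality give
$f(\vv)-f(\z)\ge\frac m2t^2$, and $h-f$ is $b$-Lipschitz on $\X$. Hence
$h(\vv)-h(\z)\ge\frac m2t^2-bt\ge-\frac{b^2}{2m}$.
\end{proof}

\subsection{The regularized NI function}
The function $-\Psi_\alpha(\x,\bullet)$ is $\alpha$-strongly convex, so the
maximum in~\eqref{eq:V} is attained at a unique point $\y_\alpha(\x)$, the
(regularized) best response. Also $V_\alpha(\x)\ge\Psi_\alpha(\x,\x)=0$, and
$V_\alpha\le\bar V\triangleq\max_{\X\times\X}\Psi_\alpha<\infty$. Write
\begin{equation}\label{eq:H}
 H(\x,\y)\triangleq\nabla_\x\Psi_\alpha(\x,\y)
 =\sum_{\nu=1}^N\bigl[\nabla\theta_\nu(\x)
 -P_\nu\nabla\theta_\nu(\y^\nu,\x^{-\nu})\bigr]-\alpha(\x-\y),
\end{equation}
and let $g(\x)\triangleq H(\x,\y_\alpha(\x))$.

\begin{proposition}[{\bf Quadratic bounds on $V_\alpha$}]\label{prop:quad}
For $\x,\uu\in\X$ and $\dd=\uu-\x$,
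\begin{equation}\label{eq:quad}
 -\bigl(S+\tfrac\alpha2\bigr)\|\dd\|^2
 \le V_\alpha(\uu)-V_\alpha(\x)-g(\x)^\top\dd\le\tfrac L2\|\dd\|^2.
\end{equation}
\end{proposition}
\begin{proof}
Take $f=-\Psi_\alpha(\x,\bullet)$, $h=-\Psi_\alpha(\uu,\bullet)$, and
$\y=\y_\alpha(\x)$. The $\nu$th block of $\nabla h(\vv)-\nabla f(\vv)$ is
$\nabla_{\x^\nu}\theta_\nu(\vv^\nu,\uu^{-\nu})
-\nabla_{\x^\nu}\theta_\nu(\vv^\nu,\x^{-\nu})-\alpha\dd^\nu$. Thus
Lemma~\ref{lem:pert} applies with $m=\alpha$ and $b=(C+\alpha)\|\dd\|$, and
\[
 0\le V_\alpha(\uu)-\Psi_\alpha(\uu,\y)
 \le\frac{(C+\alpha)^2}{2\alpha}\|\dd\|^2.
\]
Now expand $\Psi_\alpha(\bullet,\y)$ about $\x$. The two terms involving
$\theta_\nu$ each have Taylor remainder at most $\frac12L_1^\nu\|\dd\|^2$ in
absolute value, so
\[
 \Psi_\alpha(\uu,\y)-V_\alpha(\x)-g(\x)^\top\dd=-\tfrac\alpha2\|\dd\|^2+r,
 \qquad|r|\le S\|\dd\|^2.
\]
Add the two displays and note that
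$\frac{(C+\alpha)^2}{2\alpha}-\frac\alpha2+S=\frac L2$.
\end{proof}

In particular, \eqref{eq:quad} shows that $V_\alpha$ is differentiable on $\X$
with $\nabla V_\alpha=g$, which is the gradient used in~\cite{MSY}. (If $\X$ has
empty interior, a gradient on $\X$ is determined up to a vector normal to the
affine hull of $\X$. Such a vector has no effect on $\Pi_\X$.)

\section{An Inexact Algorithm for Computing Equilibria}\label{sec:alg}
\subsection{Inexact computation of the gradient}

\begin{definition}[{\bf Inexact best response}]\label{def:inexact}
A random vector $\hat\y\in\X$ is an $\epsilon$-approximate best response at
$\x$ if $\E[\|\hat\y-\y_\alpha(\x)\|^2\mid\x]\le\epsilon$ almost surely.
\end{definition}

\begin{assumption}[{\bf Sampling}]\label{ass:noise}
There is a $\sigma>0$ such that, for all $\nu$ and $\x\in\X$,
\[
 \E[\nabla\tilde\theta_\nu(\x,\xi)]=\nabla\theta_\nu(\x),\qquad
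 \E\|\nabla\tilde\theta_\nu(\x,\xi)-\nabla\theta_\nu(\x)\|^2\le\sigma^2.
\]
Each batch consists of independent copies of $\xi$, drawn independently of the
past.
\end{assumption}

This assumption is in force from here on. Given a batch
$\xi_1^\nu,\dots,\xi_M^\nu$ for each player, define $H_M(\x,\y)$ by replacing
$\nabla\theta_\nu$ in~\eqref{eq:H} with
$\frac1M\sum_{j=1}^M\nabla\tilde\theta_\nu(\bullet,\xi_j^\nu)$. Then
$H_M(\x,\hat\y)$ is the estimator $\nabla V_{\alpha,\epsilon,M}(\x)$
of~\cite{MSY}.

\begin{lemma}[{\bf Second moment of the error}]\label{lem:err}
If $\hat\y$ is an $\epsilon$-approximate best response at $\x$, then
\[
 \E\|H_M(\x,\hat\y)-g(\x)\|^2\le\frac\rho M+\mu\epsilon,
 \qquad\text{where }\rho\triangleq4N^2\sigma^2,\quad\mu\triangleq(S+\alpha)^2.
\]
\end{lemma}
\begin{proof}
Condition on $(\x,\hat\y)$. The noise $H_M(\x,\hat\y)-H(\x,\hat\y)$ is a sum of
$2N$ centered sample means, each of $L^2$ norm at most $\sigma/\sqrt M$. By the
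triangle inequality in $L^2$, its second moment is at most $\rho/M$. The bias
satisfies $\|H(\x,\hat\y)-g(\x)\|\le(S+\alpha)\|\hat\y-\y_\alpha(\x)\|$
by~\eqref{eq:H}. Add the variance to the squared bias and take expectations.
\end{proof}

\subsection{Algorithm description}

\begin{algo}[{\bf Inexact gradient scheme of~\cite{MSY}}]\label{alg:main}
Fix $\x_0\in\X$, stepsizes $0<\gamma_k\le\gamma_0$, batch sizes $M_k$,
tolerances $\epsilon_k>0$, $\lambda\in[\frac12,1)$, and an integer
$K>\frac2{1-\lambda}$. For $k=0,\dots,K-1$:
\begin{itemize}
\item[(i)] compute an $\epsilon_k$-approximate best response $\hat\y_k$ at
$\x_k$;
\item[(ii)] draw new batches and set
$\x_{k+1}=\Pi_\X[\x_k-\gamma_kH_{M_k}(\x_k,\hat\y_k)]$.
\end{itemize}
Let $\ell=\lceil\lambda K\rceil$. Return $\x_R$, where
$R\in\{\ell,\dots,K-1\}$ is drawn independently with $\mathbb{P}(R=k)$
proportional to $\gamma_k$.
\end{algo}

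The analysis in Section~\ref{sec:rate} applies however step (i) is carried out.
As in~\cite{MSY}, one may use stochastic approximation. We include the standard
estimate (cf.~\cite{NJLS,LSB}), with an explicit choice of inner stepsizes, so
that its samples can be counted too.

\begin{proposition}[{\bf Cost of a best response}]\label{prop:inner}
Given $\x\in\X$, let $\z_0=\x$ and $\z_{i+1}=\Pi_\X[\z_i-\beta_i\s_i]$, where
$\beta_i=\frac1{\alpha(i+2)}$ and
$\s_i^\nu=\nabla_{\x^\nu}\tilde\theta_\nu(\z_i^\nu,\x^{-\nu},\xi_i^\nu)
+\alpha(\z_i^\nu-\x^\nu)$ uses a new sample. Set
$W\triangleq\alpha^{-2}\bigl(N\sigma^2
+\max_{\X\times\X}\|\nabla_\y\Psi_\alpha\|^2\bigr)$. Then $\z_T$ is an
$\epsilon$-approximate best response at $\x$ for $T=\lceil W/\epsilon\rceil$.
\end{proposition}
\begin{proof}
Fix $\x$, and let $f=-\Psi_\alpha(\x,\bullet)$, $\y=\y_\alpha(\x)$, and
$r_i=\E\|\z_i-\y\|^2$. Given $\z_i$, the vector $\s_i$ has mean $\nabla f(\z_i)$
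and second moment at most $\alpha^2W$. Strong convexity and optimality give
$\nabla f(\z_i)^\top(\z_i-\y)\ge\alpha\|\z_i-\y\|^2$. As $\Pi_\X$ is
nonexpansive, $r_{i+1}\le(1-2\alpha\beta_i)r_i+\alpha^2\beta_i^2W$. Therefore
$(i+1)(i+2)r_{i+1}\le i(i+1)r_i+W$, and summing gives $r_T\le W/(T+1)$.
\end{proof}

\section{Convergence and rate analysis}\label{sec:rate}

\begin{definition}[{\bf Residual}]
For $\x\in\X$, let
$G(\x)\triangleq\gamma_0^{-1}\bigl(\x-\Pi_\X[\x-\gamma_0g(\x)]\bigr)$.
\end{definition}

This is the map $G_{1/\gamma_0}$ of~\cite{MSY}. Its zeros are the stationary
points of $V_\alpha$ on $\X$. Below, $\{\x_k\}$ is generated by
Algorithm~\ref{alg:main} and
$\e_k\triangleq H_{M_k}(\x_k,\hat\y_k)-g(\x_k)$.

\begin{lemma}[{\bf Descent}]\label{lem:descent}
If $\gamma_0L\le1$, then for every $k$,
\begin{equation}\label{eq:descent}
 V_\alpha(\x_{k+1})\le V_\alpha(\x_k)-\frac{\gamma_k}2\|G(\x_k)\|^2
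 +\frac{\gamma_k}2\|\e_k\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $g=g(\x_k)$, $G=G(\x_k)$, and
$q(\uu)=g^\top(\uu-\x_k)+\frac1{2\gamma_k}\|\uu-\x_k\|^2$. The point
$\x_k-\gamma_0G$ is the projection of $\x_k-\gamma_0g$ onto $\X$. The projection
inequality, tested at $\x_k$, gives $g^\top G\ge\|G\|^2$, and convexity of $\X$
gives $\x_k-\gamma_kG\in\X$. The iterate $\x_{k+1}$ minimizes the
$\gamma_k^{-1}$-strongly convex function $q(\uu)+\e_k^\top\uu$ over $\X$. By
Proposition~\ref{prop:quad}, followed by Lemma~\ref{lem:pert} with $h=q$ and
$b=\|\e_k\|$,
\[
 V_\alpha(\x_{k+1})-V_\alpha(\x_k)\le q(\x_{k+1})
 \le q(\x_k-\gamma_kG)+\frac{\gamma_k}2\|\e_k\|^2
 \le-\frac{\gamma_k}2\|G\|^2+\frac{\gamma_k}2\|\e_k\|^2.\qedhere
\]
\end{proof}

Sum~\eqref{eq:descent}, and use $V_\alpha\ge0$ and Lemma~\ref{lem:err}. For
$0\le j<K$, this gives
\begin{equation}\label{eq:sum}
 \sum_{k=j}^{K-1}\gamma_k\,\E\|G(\x_k)\|^2
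 \le2\,\E[V_\alpha(\x_j)]
 +\sum_{k=j}^{K-1}\gamma_k\Bigl(\frac\rho{M_k}+\mu\epsilon_k\Bigr).
\end{equation}
The three guarantees below follow from~\eqref{eq:sum}, independently of one
another. The first uses a familiar argument for slowly moving iterates
(cf.~\cite{BT}).

\begin{proposition}[{\bf Almost sure convergence}]\label{prop:as}
Let the iteration run indefinitely, with $\gamma_0L\le1$,
$\sum_k\gamma_k=\infty$, and $\sum_k(M_k^{-1}+\epsilon_k)<\infty$. Then
$G(\x_k)\to0$ almost surely.
\end{proposition}
\begin{proof}
The map $\y_\alpha$ has a closed graph and $\X$ is compact, so $\y_\alpha$, $g$,
and $G$ are uniformly continuous. The series $\sum_k\gamma_k\|G(\x_k)\|^2$ and
$\sum_k\|\e_k\|^2$ have finite means by~\eqref{eq:sum} and Lemma~\ref{lem:err},
so they converge almost surely. Fix a path on which they do. Then
$\|\x_{k+1}-\x_k\|\le B\gamma_k$, where $B=\sup_k\|g(\x_k)+\e_k\|<\infty$.

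Given $\eta>0$, choose $\tau>0$ so that $G$ varies by at most $\eta$ over
distances at most $B\tau$. Suppose $\|G(\x_k)\|\ge2\eta$, and let $m\ge k$ be
the first index with $\gamma_k+\dots+\gamma_m\ge\tau$. Then
$\|G(\x_j)\|\ge\eta$ for $k\le j\le m$, so
$\sum_{j\ge k}\gamma_j\|G(\x_j)\|^2\ge\tau\eta^2$. This can hold for only
finitely many $k$.
\end{proof}

For the rates, take $j=\ell$. The left side of~\eqref{eq:sum} is then
$\bigl(\sum_{k=\ell}^{K-1}\gamma_k\bigr)\E\|G(\x_R)\|^2$. Since
$K/2\le\ell<\lambda K+1$ and $(1-\lambda)K>2$, we also have
\begin{equation}\label{eq:window}
 \sum_{k=\ell}^{K-1}\frac1k\le\frac{K-\ell}\ell\le1,
 \qquad K-\ell\ge\frac{(1-\lambda)K}2.
\end{equation}

\begin{theorem}[{\bf Rate for constant stepsizes}]\label{thm:main}
Suppose Assumptions~\ref{ass:game} and~\ref{ass:noise} hold, and let $\alpha>0$
be arbitrary. Run Algorithm~\ref{alg:main} with $\gamma_k=\gamma_0$, where
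$\gamma_0L\le1$, and $M_k=\lceil1+ak\rceil$, where $a>0$.

\noindent{\bf(i)} The output satisfies
\begin{equation}\label{eq:main}
 \E\|G(\x_R)\|^2\le\frac1{K-\ell}\left(\frac{4N^2\sigma^2}a
 +(S+\alpha)^2\sum_{k=\ell}^{K-1}\epsilon_k
 +\frac{2\,\E[V_\alpha(\x_\ell)]}{\gamma_0}\right).
\end{equation}
{\bf(ii)} Let $\epsilon_k=p/k$ for $k\ge1$, where $p>0$. Then
$\Oh(\varepsilon^{-2})$ iterations and $\Oh(\varepsilon^{-4})$ samples suffice
for $\E\|G(\x_R)\|<\varepsilon$. This count includes the samples used in
step~(i) when it is implemented by Proposition~\ref{prop:inner}.
\end{theorem}
\begin{proof}
(i) Divide~\eqref{eq:sum} by $\gamma_0(K-\ell)$, and use $M_k\ge ak$
and~\eqref{eq:window}.

(ii) Let $A\triangleq\rho/a+\mu p+2\bar V/\gamma_0$. By Jensen's inequality,
\eqref{eq:main}, and~\eqref{eq:window},
\[
 \bigl(\E\|G(\x_R)\|\bigr)^2\le\frac{2A}{(1-\lambda)K}.
\]
Hence any $K>\frac2{1-\lambda}\max\{1,A\varepsilon^{-2}\}$ suffices. Iteration
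$k$ uses $M_k+\lceil W/\epsilon_k\rceil=\Oh(k+1)$ samples per player, for a
total of $\Oh(K^2)=\Oh(\varepsilon^{-4})$.
\end{proof}

\begin{proposition}[{\bf Rate for diminishing stepsizes}]\label{prop:dim}
Let $\gamma_0L\le1$ and $a>0$. For $k\ge1$, let $\gamma_k=\gamma_0/\sqrt k$ and
$M_k=\lceil1+a\sqrt k\rceil$. Then
\[
 \E\|G(\x_R)\|^2\le\frac2{(1-\lambda)\sqrt K}\left(\frac\rho a
 +\mu\sum_{k=\ell}^{K-1}\frac{\epsilon_k}{\sqrt k}
 +\frac{2\,\E[V_\alpha(\x_\ell)]}{\gamma_0}\right).
\]
If $\epsilon_k=p/\sqrt k$ for $k\ge1$, then $\Oh(\varepsilon^{-4})$ iterations
and $\Oh(\varepsilon^{-6})$ samples suffice for $\E\|G(\x_R)\|<\varepsilon$.
\end{proposition}
\begin{proof}
By~\eqref{eq:window}, we have
$\sum_{k=\ell}^{K-1}\gamma_k\ge\gamma_0(1-\lambda)\sqrt K/2$ and
$\sum_{k=\ell}^{K-1}\gamma_k/M_k\le\gamma_0/a$. Insert these
in~\eqref{eq:sum}. For $\epsilon_k=p/\sqrt k$ the bracket is at most $A$, so
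$K=\Oh(\varepsilon^{-4})$ suffices. Iteration $k$ uses $\Oh(\sqrt{k+1})$
samples, for a total of $\Oh(K^{3/2})$.
\end{proof}

\subsection{Relation to the original statements}\label{sec:compare}
The proofs are now complete. It remains to check that Theorem~\ref{thm:main}
covers~\cite[Theorem~4.6]{MSY}.

\medskip\noindent(i) {\em Range of parameters.} That theorem requires
$\gamma_0<1/L_1^{V_\alpha}$, where
\[
 L_1^{V_\alpha}=2S\bigl(1+\sqrt{1+\kappa^2}\bigr)+\alpha(1+\kappa),
 \qquad\kappa=\max_\nu\frac{\alpha+L_G^\nu}{\alpha-L_G^\nu}.
\]
Here $L_G^\nu$ is the Lipschitz constant of $\nabla_{\x^\nu}\theta_\nu$ used
in~\cite[Lemma~2.7]{MSY}, where $\alpha>L_G^\nu$ is assumed. We have written out
the maximum over $\nu$, since one constant serves all players. As
$L_G^\nu\ge c_\nu$, we have $\kappa\ge1+c_\nu/\alpha$ for every $\nu$, and so
$C^2/\alpha\le(\kappa-1)S$. Therefore
\[
 L\le(3+\kappa)S\le2(1+\kappa)S<L_1^{V_\alpha},
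\]
and every stepsize allowed in~\cite{MSY} is allowed here. In particular,
Theorem~\ref{thm:main}(ii) contains~\cite[Theorem~4.6(ii)]{MSY}, which takes
$\gamma_0=1/(2L_1^{V_\alpha})$.

\medskip\noindent(ii) {\em The explicit bound.} The printed bound on
$\E\|G(\x_R)\|^2$ is
\begin{equation}\label{eq:printed}
 \frac8{K-\ell}\Biggl(\frac{(1-\ln\lambda)(3N+2)N\sigma^2}a
 +\Bigl((2N+2)\sum_\nu(L_1^\nu)^2+4\alpha\Bigr)\sum_{k=\ell}^{K-1}\epsilon_k
 +\frac{2\,\E[V_\alpha(\x_\ell)]}{L_1^{V_\alpha}}\Biggr).
\end{equation}
The term $4\alpha$ should be $4\alpha^2$, as it is until the last line of the
proof of~\cite[Lemma~3.5]{MSY}. The coefficient $2/L_1^{V_\alpha}$ should be
$1/\gamma_0$, as in the proof of~\cite[Theorem~4.6]{MSY}. That proof has the
leading factor $4/(1-\gamma_0L_1^{V_\alpha})$, which equals $8$ at
$\gamma_0=1/(2L_1^{V_\alpha})$. Since
\[
 4N^2\le2(3N+2)N\qquad\text{and}\qquad
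 (S+\alpha)^2\le2N\sum_\nu(L_1^\nu)^2+2\alpha^2,
\]
inequality~\eqref{eq:main} implies the corrected bound with leading factor $2$,
which is smaller than either. The next example shows that neither printed
coefficient can be kept.

\begin{example}\label{ex}
Let $N=1$, $\X=[-1,1]$, $\tilde\theta_1(x,\xi)=x^2/2$, $\alpha>1$, and $x_0=1$.
We may take $L_1^1=L_G^1=\sigma=1$. For $\gamma_0\le1$,
\[
 y_\alpha(x)=\frac{\alpha x}{1+\alpha},\qquad
 H(x,y)=x-\alpha(x-y),\qquad G(x)=g(x)=\frac x{1+\alpha}.
\]
(a) Let $\epsilon_k=1/k$. For fixed $K$, we have
$\E|G(x_R)|^2\to(1+\alpha)^{-2}$ as $\gamma_0\to0$, because $H$ is bounded.
But~\eqref{eq:printed} is $\Oh(1/K)$ uniformly in $\gamma_0$, with $4\alpha$ or
with $4\alpha^2$. So the coefficient $2/L_1^{V_\alpha}$ must change.

\noindent(b) Let $\hat y_k=1-1/\alpha$. This satisfies
Definition~\ref{def:inexact} at $x=1$ with
$\epsilon_k=\epsilon\triangleq\alpha^{-2}(1+\alpha)^{-2}$. Since
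$H(1,\hat y_k)=0$, the iterates stay at $1$ and $|G(x_R)|^2=\alpha^2\epsilon$.
As $K\to\infty$, expression~\eqref{eq:printed} tends to $32(1+\alpha)\epsilon$,
with either form of its last coefficient. This is less than $\alpha^2\epsilon$
for $\alpha\ge33$. So $4\alpha$ must change if the bound is to hold for all
$\epsilon_k$-approximate best responses.
\end{example}

\noindent(iii) {\em The companion results.} Proposition~\ref{prop:as} adds the
hypothesis $\sum_k\gamma_k=\infty$ to~\cite[Proposition~4.4]{MSY}. It cannot be
omitted: in the game of Example~\ref{ex}, with exact best responses and summable
stepsizes, $x_k=\prod_{j<k}\bigl(1-\frac{\gamma_j}{1+\alpha}\bigr)$ has a
positive limit. Proposition~\ref{prop:dim} recovers the rate and complexities
of~\cite[Proposition~4.7]{MSY} with different constants. The constants there are
derived from $1-\sqrt\lambda\ge\frac12$, which fails for $\lambda\ge\frac12$.

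\section{Concluding remarks}
The rates for the sampling-based {\bf NI} scheme follow from the pathwise
inequality~\eqref{eq:descent}, and that inequality follows from completing the
same square twice. Because the regularizer's contribution $\alpha/2$ cancels in
Proposition~\ref{prop:quad}, the admissible stepsize $1/L$ does not shrink as
$\alpha$ grows. As in~\cite{MSY}, the guarantees concern stationarity of
$V_\alpha$. Concluding that a stationary point is an equilibrium requires a
further condition on the game, such as the one in~\cite{HK}.

\begin{thebibliography}{99}
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in
gradient methods with errors. {\em SIAM J. Optim.}, 10(3):627--642, 2000.

\bibitem{BS} J.~F. Bonnans and A.~Shapiro. {\em Perturbation Analysis of
Optimization Problems}. Springer, New York, 2000.

\bibitem{BB} R.~I. Bo\c{t} and A.~B\"ohm. Alternating proximal-gradient steps
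for (stochastic) nonconvex-concave minimax problems. arXiv:2007.13605, 2020.

\bibitem{FH} I.~Fatkhullin and N.~He. Taming nonconvex stochastic mirror descent
with general Bregman divergence. In {\em AISTATS}, 2024. arXiv:2402.17722.

\bibitem{GLZ} S.~Ghadimi, G.~Lan, and H.~Zhang. Mini-batch stochastic
approximation methods for nonconvex stochastic composite optimization.
{\em Math. Program.}, 155:267--305, 2016.

\bibitem{KNS} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of
gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz
condition. In {\em ECML PKDD}, pages 795--811, 2016.

\bibitem{LSB} S.~Lacoste-Julien, M.~Schmidt, and F.~Bach. A simpler approach to
obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient
method. arXiv:1212.2002, 2012.

\bibitem{LL} Z.~Li and J.~Li. A simple proximal stochastic gradient method for
nonsmooth nonconvex optimization. In {\em NeurIPS}, 2018. arXiv:1802.04477.

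\bibitem{LJJ} T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for
nonconvex-concave minimax problems. In {\em ICML}, 2020. arXiv:1906.00331.

\bibitem{MSY} L.~Marrinan, U.~V. Shanbhag, and F.~Yousefian. On the
sampling-based computation of Nash equilibria under uncertainty via the
Nikaido-Isoda function. arXiv:2510.23851, 2025.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust
stochastic approximation approach to stochastic programming.
{\em SIAM J. Optim.}, 19(4):1574--1609, 2009.

\bibitem{NI} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games.
{\em Pacific J. Math.}, 5:807--815, 1955.

\bibitem{RSPS} S.~J. Reddi, S.~Sra, B.~P\'oczos, and A.~Smola. Fast stochastic
methods for nonsmooth nonconvex optimization. arXiv:1605.06900, 2016.

\bibitem{HK} A.~von Heusinger and C.~Kanzow. Optimization reformulations of the
generalized Nash equilibrium problem using Nikaido-Isoda-type functions.
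{\em Comput. Optim. Appl.}, 43(3):353--377, 2009.
\end{thebibliography}

\end{document}
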